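# How Rarely Do Transient Opinion Clusters Fail? Large Deviations of Gossip with Two Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing and Johansson showed that, in a gossip model with two equal communities and stubborn agents, the expected states stay near the initial community averages, or the initial global average, during a transient window. We study the probability that at least $\delta N$ of the $N$ realized states miss these averages by more than $\varepsilon$. For bounded opinions, we prove that this probability is superexponentially small in $N$ throughout the same window, with an explicit exponent. Under a nondegeneracy condition, the exponent is sharp, including its constant, as $N\to\infty$ and then $\varepsilon,\delta\to0$. In the central part of the window it is also sharp for fixed small $\varepsilon$ and $\delta$. These results cover the original weighted graph and stochastic block models in which each edge type present has diverging mean degree. For the weighted graph we also locate the thresholds at which all realized states are simultaneously close to their averages.

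## I. Introduction

Communities in a social network can agree internally long before the network reaches a steady state. An observer of this phase sees one trajectory rather than an expectation. To use transient clusters for prediction or community detection, one therefore needs the probability that a trajectory fails to show them. This paper studies the logarithmic asymptotics of that probability for the gossip model.

### A. Related Work

Randomized gossip reaches consensus on connected graphs [1], and stubborn agents can replace consensus by persistent fluctuations [2]. Our starting point is the transient analysis of Xing and Johansson [3]. Let $\tau$ be the time measured in updates per agent. Let $q$ be the probability that a step involves a stubborn agent or joins the two communities. Theorem 2 of [3] shows that each *expected* state approaches its initial community average when $\tau\to\infty$ and $q\tau\to0$. It also gives a counterpart for the global average when the weights between communities are the larger ones.

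The closest result on realized states is due to the same authors [4]. Using second moments and Markov's inequality, they bound the probability that a fraction $\delta$ of the agents deviates by more than $\varepsilon$. Their bounds have order $(e^{-\Theta(\tau)}+q\tau)/(\varepsilon^2\delta)$, and they leave sharp bounds on this probability as an open problem [4, Remark 5]. In [5] they apply transient concentration to stochastic block models (SBMs) with degrees $\omega(\log N)$. Becchetti et al. [6] analyze the first two moments of averaging on clustered graphs with random initial states. For consensus without stubborn agents, Fagnani and Zampieri [7] show that the squared disagreement concentrates around its mean in large networks.

Large deviations are known in two other limits. For a fixed network without stubborn agents and time tending to infinity, Bajović et al. [8] express the exact rate of convergence in probability through a minimum cut. Our isolation construction is a many-agent version of their idea of keeping a cut inactive. For bounded time per particle, large deviations of mean-field pair interactions are studied in [9], among others. Neither limit covers the window considered here.

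We also use two standard tools. One is the drop of the sum of squares at an averaging step (see [10]). The other is the cut distance between weighted graphs [11].

### B. Contribution

We assume two equal communities, bounded opinions, and internal edges that are close in cut distance to a block pattern. Throughout the window of [3], we bound the failure probability by $e^{-\omega(N)}$ with an explicit exponent (Theorem 1).

Under a nondegeneracy condition, we prove a lower bound on the probability whose exponent matches as the tolerances tend to zero. It matches for fixed small tolerances in the central part of the window (Theorem 2). In this sense we answer the question in [4]. The exponent is the least of three costs: isolating a few extreme agents, a late burst of outside contacts, and a slow drift of a whole community.

For the weighted graph of [3], we strengthen the convergence of expected states to convergence in $L^1$ for every agent. We also show that simultaneous concentration of all agents holds when $Nq\to0$ and $\liminf\tau/\log N>1$. Under nondegeneracy, neither threshold can be improved (Theorem 3).

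### C. Outline

Section II describes the model, Section III states the results, and Section IV proves them. Section V evaluates the exponent for the parameters simulated in [3].

**Notation.** Limits are taken as $N\to\infty$, and the model parameters may depend on $N$. We write $x_+=\max\{x,0\}$ and $\log(1/0)=\infty$. The average of a vector $x$ over a set $T$ is $\bar x_T$. A constant $c_0\in(0,1/8]$ is fixed throughout, and $C$ denotes positive constants depending only on $c_0$. Constants in $O(N)$ may depend on every parameter held fixed as $N\to\infty$.

## II. Problem Formulation

An undirected weighted graph has a set $\mathcal V_r$ of $N$ regular agents, split into communities $\mathcal V_1,\mathcal V_2$ of size $N/2$. It may also have stubborn agents $j$ with constant states $z_j$. There are no loops and no edges between stubborn agents.

At each step, one edge is selected independently of the past, with probability proportional to its weight. Each regular endpoint adopts the average of the two endpoint states. The vector of regular states after $t$ steps is $X(t)$.

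We treat both parts of [3, Theorem 2] together by dividing $\mathcal V_r$ into $K$ *groups*.

- In the *local case*, $K=2$ and $G_k=\mathcal V_k$.
- In the *global case*, $K=1$ and $G_1=\mathcal V_r$.

Let $k(i)$ be the index of the group of $i$, and let $m_k$ be the average of $X(0)$ over $G_k$. Put $Y_i(t)=X_i(t)-m_{k(i)}$. For a general state vector $x$, put $y_i=x_i-m_{k(i)}$.

An edge is *internal* if both endpoints lie in one group, *cross* if it joins two groups, and *stubborn* otherwise. Selecting a cross or stubborn edge is a *leak*. Let $q_c$ and $q_s$ be the probabilities of these two kinds of step, and suppose $q=q_c+q_s\in(0,1)$. In the global case $q_c=0$.

Let $\pi$ be the law of the selected edge, given that it is internal, with a uniformly random orientation. For $\kappa\in[0,1]$, define a probability measure on $\mathcal V_r\times\mathcal V_r$ by
$$
\bar\pi(i,j)=\begin{cases}2\kappa/N^2,&i,j\text{ in the same community},\\ 2(1-\kappa)/N^2,&\text{otherwise}.\end{cases}
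$$
Its marginals are uniform.

**Assumption 1.**

(i) With $\kappa=1$ in the local case, and some $\kappa\le1-c_0$ in the global case,
$$
\nu:=\max_{A,B\subseteq\mathcal V_r}|\pi(A\times B)-\bar\pi(A\times B)|\to0 .
$$

(ii) The states $X_i(0)$ and $z_j$ are deterministic and lie in $[-1,1]$. The numbers $r,g,h\in[c_0,2]$ satisfy
$$
\max_i|Y_i(0)|\le r,\qquad |m_1-m_2|\le g,\qquad |z_j-m_{k(i)}|\le h,
$$
the last for every stubborn edge $\{i,j\}$. In the global case, omit the middle condition and put $g=2$.

One can always take $r=g=h=2$. Sharpness requires that these three bounds be nearly attained.

**Assumption 2.** For every $\gamma>0$ there is $c_\gamma>0$ such that the following hold for large $N$.

(i) At least $c_\gamma N$ agents satisfy $|Y_i(0)|\ge r-\gamma$.

(ii) If $q_c>0$, then $g=|m_1-m_2|$. Moreover, for every $B\subseteq\mathcal V_r$ with $|B|\le c_0N$, the cross edges avoiding $B$ have total probability at least $c_0q_c$.

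(iii) If $q_s>0$, there are a group $G_k$ and a sign $\sigma$ with the following property. For every $B\subseteq\mathcal V_r$ with $|B|\le c_0N$, the stubborn edges $\{i,j\}$ with $i\in G_k\setminus B$ and $\sigma(z_j-m_k)\ge h-\gamma$ have total probability at least $c_\gamma q_s$.

We consider times $t=t(N)$ in the *window*
$$
\tau:=2t/N\to\infty,\qquad q\tau\to0. \tag{1}
$$

**Remark 1.** The *block graph* of [3] has weight $l_s^{(r)}$ within communities and $l_d^{(r)}$ between them. All its regular agents have the same total stubborn weight. In the global case we require $l_d^{(r)}\ge c_0(l_s^{(r)}+l_d^{(r)})$, which includes the case $l_s^{(r)}\le l_d^{(r)}$ of [3], and take $\kappa=l_s^{(r)}/(l_s^{(r)}+l_d^{(r)})$. In both cases $\pi$ is $\bar\pi$ conditioned on $i\ne j$, so Assumption 1(i) holds with $\nu\le2/N$.

The rates in [3] satisfy $\lambda_1=q_s/(2N)$, $\lambda_3=\Theta(1/N)$ and, in the local case, $\lambda_2=2q_c/N+\lambda_1$. Hence (1) is exactly the window of [3, Theorem 2] in both cases.

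**Problem.** For $t$ satisfying (1), find the logarithmic asymptotics of the probability of
$$
F_t(\varepsilon,\delta)=\big\{|Y_i(t)|>\varepsilon\text{ for at least }\delta N\text{ agents }i\big\}.
$$

## III. Main Results

Define
$$
\rho_1=\frac{\tau}{r},\qquad
\rho_2=\min\Big\{\frac1g\log\frac1{q_c},\ \frac2h\log\frac1{q_s}\Big\},\qquad
\rho_3=\frac2K\min\Big\{\frac1g\log\frac1{q_c\tau},\ \frac1h\log\frac1{q_s\tau}\Big\},
$$
and
$$
\rho=\min\{\rho_1,\ \rho_2,\ \rho_3/\delta\}.
$$
All four quantities tend to infinity under (1).

**Theorem 1.** *Let Assumption 1 and (1) hold. For fixed $\varepsilon>0$ and $0<\delta\le c_0/8$,*
$$
\liminf_{N\to\infty}\frac{-\log\mathbb P\{F_t(\varepsilon,\delta)\}}{\varepsilon\delta N\rho}\ge\frac1{1+C\sqrt\delta}.
$$
*If $\tau\ge2\log^2(1/q)$ for large $N$, the right side can be replaced by $1$.*

**Remark 2.** The event shrinks as $\delta$ grows, so its probability is $e^{-\omega(N)}$ for all fixed $\varepsilon,\delta>0$. The theorem applies to every sequence satisfying (1). It is therefore uniform over $t\in[t_1,t_2]$ when both endpoints satisfy (1). If also $\log t_2=O(N)$, a union bound gives the same estimate for failure at *some* time in $[t_1,t_2]$, with $\rho$ minimized over that interval.

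The next theorem shows that $\varepsilon\delta N\rho$ is the correct exponent.

**Theorem 2.** *Let Assumptions 1 and 2 and (1) hold.*

*(i) For every $\gamma>0$ there is $\varepsilon_0>0$ such that, for fixed $\varepsilon,\delta\in(0,\varepsilon_0]$ and all large $N$,*
$$
e^{-(1+\gamma)\varepsilon\delta N\rho}\le\mathbb P\{F_t(\varepsilon,\delta)\}\le e^{-(1-\gamma)\varepsilon\delta N\rho}.
$$

*(ii) Suppose that $2\log^2(1/q)\le\tau\le q^{-\chi}$ for a fixed $\chi\in(0,1)$. Fix $0<\varepsilon<\frac12\liminf\min\{g,h\}$ and $0<\delta\le\min\{c_0/8,(1-\chi)/2\}$. Then*
$$
-\log\mathbb P\{F_t(\varepsilon,\delta)\}\sim\varepsilon\delta N\min\Big\{\frac1g\log\frac1{q_c},\ \frac2h\log\frac1{q_s}\Big\}.
$$

**Remark 3.** Failure requires a total deviation of $\varepsilon\delta N$. The three terms of $\rho$ correspond to three ways of producing it.

- *Isolation.* About $\varepsilon\delta N/r$ extreme agents avoid all interaction, at cost $\tau$ each. They share their deviation just before time $t$.
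- *Burst.* About $\varepsilon\delta N/g$ cross edges, or $2\varepsilon\delta N/h$ stubborn edges, are selected just before time $t$. Each costs about $\log(1/q_c)$ or $\log(1/q_s)$.
- *Drift.* Leaks spread over the entire history shift a whole group by $\varepsilon$. More leaks are needed, but each is cheaper by $\log\tau$.

Near the two ends of the window we determine the constant only in the limit $\varepsilon,\delta\to0$.

Both theorems also apply to sampled networks, conditionally on the sample.

**Proposition 1.** *Take block graphs with weights in $[0,1]$ that satisfy Assumption 1. Form SBMs by keeping each edge independently with probability equal to its weight, and give every kept edge weight one. Suppose that the expected number of edges of each type is zero or $\omega(N)$. Then almost surely the SBMs satisfy Assumption 1, and $q_c,q_s$ change by factors $1+o(1)$. If the block graphs satisfy Assumption 2, then almost surely so do the SBMs, with $c_0$ and $c_\gamma$ halved.*

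The degrees may thus diverge arbitrarily slowly, and the sampled graph need not be connected. Our last result concerns every agent.

**Theorem 3.** *Consider the block graph, and let Assumption 1 and (1) hold.*

*(i) $\max_i\mathbb E|Y_i(t)|\to0$.*

*(ii) If $Nq\to0$ and $\liminf\tau/\log N>1$, then $\max_i|Y_i(t)|\to0$ in probability.*

*(iii) Let Assumption 2 also hold. If $\liminf Nq>0$ or $\limsup\tau/\log N<1$, then $\liminf\mathbb P\{\max_i|Y_i(t)|>c_0/8\}>0$.*

**Remark 4.** By Jensen's inequality, part (i) implies $\max_i|\mathbb EY_i(t)|\to0$. This is the asymptotic conclusion of both parts of [3, Theorem 2]. We do not treat the critical case $\tau\sim\log N$ of parts (ii) and (iii).

## IV. Proofs

### A. Preliminary Lemmas

All states remain in $[-1,1]$. Internal steps preserve group sums, and a leak changes each group sum by at most $1$.

For a set $I$ of steps, let $L_c(I)$, $L_s(I)$ and $L(I)$ count its cross steps, stubborn steps and leaks. We omit $I$ when it is $[0,t)$. For $a\ge0$, put
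$$
\Phi_a(x)=\sum_i(|y_i|-a)_+ .
$$

**Lemma 1.** *Let $\varphi\ge0$ be convex and $1$-Lipschitz, with $\varphi(0)=0$. The sum $\sum_i\varphi(y_i)$ does not increase at an internal step. It increases by at most $g$ at a cross step and by at most $h/2$ at a stubborn step. If $\varphi$ is monotone, $g$ can be replaced by $g/2$.*

*Proof.* The internal case is convexity. At a cross step the new deviations are $\bar y\pm(m_1-m_2)/2$, where $\bar y=(y_i+y_j)/2$. We have $2\varphi(\bar y)\le\varphi(y_i)+\varphi(y_j)$, and each of the two shifts adds at most $g/2$. For monotone $\varphi$, one of the shifts adds nothing. At a stubborn step the new deviation is within $h/2$ of $y_i/2$, and $\varphi(y_i/2)\le\varphi(y_i)$. ∎

Fix $\eta>0$. Call an internal edge *discordant* at $x$ if $|x_i-x_j|>\eta$. For $T\subseteq\mathcal V_r$, define
$$
p_T(x)=\pi\{(i,j)\in T\times T:|x_i-x_j|>\eta\},\qquad U_T(x)=\sum_{i\in T}|x_i-\bar x_T|.
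$$
Write $p=\sum_kp_{G_k}$ and $U=\sum_kU_{G_k}$.

In the local case, call $T$ *$\beta$-admissible* if it lies in one community and $|T|\ge\beta N$. In the global case, use this term if $T$ contains at least $\beta N$ agents of each community.

**Lemma 2.** *If $T$ is $\beta$-admissible, then $\pi(T\times T)\ge2c_0\beta^2-\nu$ and, for all $x\in[-1,1]^N$,*
$$
U_T(x)\le C\beta^{-1}N\,(p_T(x)+\eta+\nu).
$$
*In particular, $U(x)\le CN(p(x)+\eta+\nu)$.*

*Proof.* Put $T_1=T_2=T$ in the local case and $T_k=T\cap\mathcal V_k$ in the global case. On $T_1\times T_2$ we have $\bar\pi\ge2c_0/N^2$, which gives the first claim.

The identity
$$
|x_i-x_j|=\int_{-1}^1\big(\mathbb I_{[x_i\le v<x_j]}+\mathbb I_{[x_j\le v<x_i]}\big)\,dv
$$
shows that the integrals of $|x_i-x_j|$ over $T\times T$ under $\pi$ and $\bar\pi$ differ by at most $4\nu$. Therefore
$$
D:=\sum_{i\in T_1,\,j\in T_2}|x_i-x_j|\le\frac{N^2}{2c_0}\,(2p_T(x)+\eta+4\nu).
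$$
By the triangle inequality, both $\sum_{i\in T_1}|x_i-\bar x_{T_2}|$ and $|T_1|\,|\bar x_{T_1}-\bar x_{T_2}|$ are at most $D/|T_2|$. Since $\bar x_T$ lies between $\bar x_{T_1}$ and $\bar x_{T_2}$, we get $\sum_{i\in T_1}|x_i-\bar x_T|\le2D/|T_2|$. The same holds with the indices exchanged, so $U_T\le4D/(\beta N)$. Finally, each group is $\frac12$-admissible. ∎

The next lemma supplies the sharp constant in $\rho_1$.

**Lemma 3.** *For $0<\gamma\le1/4$, the set*
$$
H=\{i:|x_i-\bar x_{G_{k(i)}}|>\eta+U(x)/(\gamma N)\}
$$
*satisfies $|H|\le(1+4\gamma)N(p(x)/2+\nu)$.*

*Proof.* Let $B\supseteq H$ consist of the agents farther than $U(x)/(\gamma N)$ from their group average. Then $|B|\le\gamma N$, and every internal edge from $H$ to $B^c$ is discordant. The measure $\bar\pi$ has uniform marginals and is at most $2/N^2$ pointwise. Counting both orientations gives
$$
\frac{p(x)}2\ge\pi(H\times B^c)\ge(1-2\gamma)\frac{|H|}{N}-\nu .
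$$
Now use $(1-2\gamma)^{-1}\le1+4\gamma$. ∎

The main probabilistic estimate concerns the accumulated discordance $P_t=\sum_{u<t}p(X(u))$. It has no term that grows with $t$, apart from the contribution of leaks.

**Lemma 4.** *Fix $\theta\in(0,1)$ and $\eta>0$. Give step $u$ a deterministic weight $\lambda_c(u)\ge0$ if it is cross and $\lambda_s(u)\ge0$ if it is stubborn. Let $\Lambda$ be the total weight of the leaks before time $t$. There is $M=M(\theta,\eta)$ such that*
$$
\log\mathbb E\,e^{\theta P_t+\Lambda}\le MN+e^M\sum_{u<t}\big(q_ce^{\lambda_c(u)}+q_se^{\lambda_s(u)}\big).
$$
*A leak type of probability zero is omitted.*

*Proof.* The sum $\sum_ix_i^2$ lies in $[0,N]$. A step between regular agents lowers it by $(x_i-x_j)^2/2$, and a stubborn step raises it by at most $1$. Hence the number $J$ of discordant internal steps before time $t$ is at most $2(N+L)/\eta^2$.

Condition on the types of all steps. Given the past, an internal step $u$ is discordant with probability $p=p(X(u))$, and
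$$
\mathbb E\big[e^{\theta p}(1-\theta)^{\mathbb I_{[u\text{ discordant}]}}\ \big|\ \text{past, types}\big]=e^{\theta p}(1-\theta p)\le1 .
$$
The product of these variables over all internal steps thus has conditional mean at most $1$. Use the bound on $J$, and $p\le1$ at leaks, to obtain
$$
\mathbb E[e^{\theta P_t}\mid\text{types}]\le e^{M(N+L)},\qquad M=1+\frac{2}{\eta^{2}}\log\frac1{1-\theta}.
$$
Multiply by $e^\Lambda$, average over the independent types, and use $1+x\le e^x$. ∎

### B. Proof of Theorem 1

Write $F=F_t(\varepsilon,\delta)$ and $\ell=\log(1/q)\to\infty$. Since $\max\{q_c,q_s\}\ge q/2$, we have $\rho\le\rho_2\le C\ell$ for large $N$. On $F$, every $a\ge0$ satisfies
$$
\varepsilon\delta N\le\delta Na+\Phi_a(X(t)). \tag{2}
$$
Both (2) and Lemma 1 hold pathwise, so $a$ may depend on the whole trajectory. Fix $\eta>0$ and $\theta\in(0,1)$. By passing to subsequences, it suffices to treat two cases.

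**Case 1: $\tau<2\ell^2$.** Choose $u<t$ minimizing $p(X(u))$, so that $Np(X(u))/2\le P_t/\tau$. Take $H$ from Lemma 3 with $x=X(u)$ and $\gamma=\sqrt\delta$. Put
$$
a=\eta+\frac{U(X(u))}{\sqrt\delta N}+\frac{2L}N .
$$
Each group average has moved by at most $2L/N$, so $|Y_i(u)|\le a$ outside $H$. Consequently,
$$
\Phi_a(X(u))\le r|H|+\Phi_r(X(u)).
$$
We have $\Phi_r(X(0))=0$. Apply Lemma 1 to $\Phi_r$ on $[0,u)$ and to $\Phi_a$ on $[u,t)$. Each leak is counted once, and we get
$$
\Phi_a(X(t))\le r|H|+gL_c+\tfrac h2L_s .
$$
Insert this into (2). Bound $U$ by Lemma 2 and $|H|$ by Lemma 3, and use $r,g,h\ge c_0$. On $F$, this gives
$$
\varepsilon\delta N-CN(\eta+\nu)\le(1+C\sqrt\delta)Z,\qquad Z=\frac{rP_t}{\tau}+gL_c+\frac h2L_s. \tag{3}
$$

Since $\rho\le\min\{\rho_1,\rho_2\}$, we have $\theta\rho Z\le\theta P_t+\Lambda$ for the weights $\lambda_\bullet=\theta\log(1/q_\bullet)$, where $\bullet\in\{c,s\}$. Lemma 4 and $t<N\ell^2$ yield
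$$
\log\mathbb E\,e^{\theta\rho Z}\le MN+2e^MN\ell^2q^{1-\theta}=O(N).
$$
By Markov's inequality and (3),
$$
-\log\mathbb P\{F\}\ge\theta\rho N\,\frac{\varepsilon\delta-C(\eta+\nu)}{1+C\sqrt\delta}-O(N). \tag{4}
$$
Divide by $\varepsilon\delta N\rho$ and let $N\to\infty$. Then let $\eta\to0$ and $\theta\to1$.

**Case 2: $\tau\ge2\ell^2$.** Put $t_0=\lfloor N\ell^2/2\rfloor\le t/2$, $I=[t_0,t-t_0)$ and $I'=[0,t)\setminus I$. Choose $v\in[0,t_0)$ and $u\in[t-t_0,t)$ at which $p(X(\cdot))\le P_t/t_0$. Lemma 2 gives
$$
U(X(v))+U(X(u))\le CP_t/\ell^2+CN(\eta+\nu). \tag{5}
$$
Let $a$ be the largest displacement of a group average at time $u$ from its initial value. Then $\Phi_a(X(u))\le U(X(u))$, and Lemma 1 gives
$$
\Phi_a(X(t))\le U(X(u))+gL_c([u,t))+\tfrac h2L_s([u,t)). \tag{6}
$$

For a suitable sign $\sigma$, we have $Na/K\le\sum_i(\sigma Y_i(u))_+$. At time $v$ this sum is at most $U(X(v))+2L([0,v))$. The monotone case of Lemma 1 therefore gives
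$$
\frac{Na}K\le U(X(v))+2L([0,v))+\frac g2L_c([v,u))+\frac h2L_s([v,u)). \tag{7}
$$

Combine (2) and (5)–(7), noting that $I\subseteq[v,u)$ and $2K\delta\le c_0/2\le\min\{g,h/2\}$. On $F$ we obtain $\varepsilon\delta N-CN(\eta+\nu)\le Z$, where now
$$
Z=\frac{CP_t}{\ell^2}+gL_c(I')+\frac h2L_s(I')+\frac{K\delta}2\big(gL_c(I)+hL_s(I)\big).
$$

Take the weights $\lambda_\bullet=\theta\log(1/q_\bullet)$ on $I'$ and $\lambda_\bullet=\log(1/(q_\bullet\tau))$ on $I$. Since $\rho/\ell^2\to0$ and $\rho\le\min\{\rho_2,\rho_3/\delta\}$, we have $\theta\rho Z\le\theta P_t+\Lambda$ for large $N$. The sum in Lemma 4 is at most
$$
4t_0q^{1-\theta}+2t/\tau=O(N).
$$
Thus (4) holds with denominator $1$, and the same limits finish the proof. ∎

### C. Proof of Theorem 2

We construct events contained in $F$ by prescribing what happens in consecutive steps or blocks of steps. A prescription may depend on the past. If its conditional probability is at least $e^{-w}$ whenever the earlier prescriptions were followed, we say it *costs* at most $w$. If the prescriptions together force $F$, their total cost bounds $-\log\mathbb P\{F\}$ from above.

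An *idle* step is only required to be internal. All idle steps before time $t$ together cost at most $-t\log(1-q)=o(N)$.

**Lemma 5 (mixing).** *Fix $\beta,\zeta>0$. From any state, and for any $\beta$-admissible $T$, one can force $U_T\le\zeta N$ at cost $O(N)$. This uses a deterministic number $O(N)$ of steps, all internal and inside $T$.*

*Proof.* By Lemma 2, we can fix $\eta>0$ such that $U_T>\zeta N$ implies $p_T\ge\eta$ for large $N$. While $U_T>\zeta N$, prescribe a discordant edge inside $T$. Each such step has probability at least $(1-q)\eta$ and lowers $\sum_ix_i^2$ by more than $\eta^2/2$. So this phase ends within $\lceil2N/\eta^2\rceil$ steps.

Fill the rest of these steps with arbitrary internal edges inside $T$. Each such prescription has probability at least $(1-q)(2c_0\beta^2-\nu)$ and does not increase $U_T$. ∎

**Lemma 6 (spreading).** *Fix $\delta'\in(0,1/32]$ and $\xi\in(0,1)$. Let $b\ge0$ and $\varepsilon+b+2\xi\le d\le2$, and put*
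$$
f=(1+\xi)\,\delta'\,\frac{\varepsilon+b+\xi}{d}. \tag{8}
$$
*Let $\sigma$ be a sign. Suppose that a group $G$ contains a set $S$ of $\lceil fN\rceil$ agents with $\sigma y_i\ge d$, and at most $N/4$ agents with $\sigma y_i<-b$. Then one can force $\sigma y_i>\varepsilon$ for at least $\delta'N$ agents of $G$ at cost $O(N)$. This uses a deterministic number $O(N)$ of steps inside $G$.*

*Proof.* Enlarge $S$ to a set $T\subseteq G$ of size $\lfloor(1+\xi)\delta'N\rfloor\le N/16$ by adding agents with $\sigma y_i\ge-b$. Each community in $G$ has enough such agents. In the global case, split the additions as evenly as possible between the communities.

Since $f\le(1+\xi)\delta'(1-\xi/2)$, at least $\xi\delta'N/2-2$ agents are added. Hence $T$ is $(\xi\delta'/5)$-admissible for large $N$.

The average of $\sigma y_i$ over $T$ is at least $d|S|/|T|-b\ge\varepsilon+\xi$. Apply Lemma 5 with $\zeta=\xi^2\delta'/2$. This preserves the average and leaves at most $\xi\delta'N/2$ agents of $T$ with $\sigma y_i\le\varepsilon$. For large $N$, at least $\delta'N$ agents remain. ∎

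Since $t/N\to\infty$, each construction below can be timed to end exactly at $t$.

**Isolation.** Fix $\gamma,\varepsilon\in(0,c_0/4]$. In (8) take $d=r-\gamma$, $b=\xi=\gamma\varepsilon$ and $\delta'=\delta$. Then $f\le(1+C\gamma)\varepsilon\delta/r$. If $\delta$ is below a threshold depending only on $c_0$, $\gamma$ and $c_\gamma$, we have
$$
f\le c_\gamma/5,\qquad 7f\le\gamma\varepsilon/2 .
$$
By Assumption 2(i) and the pigeonhole principle, one community contains a set $S$ of $\lceil fN\rceil$ agents with $\sigma Y_i(0)\ge d$ for a common sign $\sigma$. Let $G$ be the group containing $S$.

Until the final $O(N)$ steps, prescribe internal edges avoiding $S$. Each prescription has probability at least
$$
(1-q)(1-2|S|/N-2\nu)=1-2f-o(1).
$$
The sum of the deviations over $G$ stays zero. Hence the average of $\sigma y_i$ over $G\setminus S$ is at least $-2|S|/|G\setminus S|\ge-7f$ for large $N$.

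Mix the $\frac13$-admissible set $G\setminus S$ with $\zeta=\gamma\varepsilon/16$. At most $N/8$ agents of $G$ then have $\sigma y_i<-\gamma\varepsilon$, so Lemma 6 forces $F$. Since $t=N\tau/2$ and $f\le\gamma$,
$$
-\log\mathbb P\{F\}\le(1+C\gamma+o(1))\,\varepsilon\delta N\rho_1. \tag{9}
$$

**Burst.** Fix $\varepsilon<\frac12\liminf\min\{g,h\}$ and $\delta\le c_0/8$. Take $\gamma>0$ with $\varepsilon+4\gamma\le\frac12\min\{g,h\}$ for large $N$, and put $b=\xi=\gamma$.

Idle until the final $O(N)$ steps. Then mix each group so that $\sum_i|y_i|\le\gamma c_0N/2$. Call an agent *unavailable* if it now has $|y_i|>\gamma$, or once it has taken part in a leak. There are two versions of the construction.

- If $q_c>0$, take $d=g/2-\gamma$ and $\delta'=\delta/2$ in (8). Prescribe $\lceil fN\rceil$ cross edges between available agents. Their endpoints end within $\gamma$ of $(m_1+m_2)/2$. Apply Lemma 6 in both groups, with opposite signs.
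- If $q_s>0$, take $d=h/2-\gamma$ and $\delta'=\delta$. Prescribe $\lceil fN\rceil$ stubborn edges as in Assumption 2(iii), with available regular endpoints. These agents end with $\sigma y_i\ge d$. Apply Lemma 6 in their group.

Since $f\le2\delta'$, at most $c_0N/2+2\delta N\le c_0N$ agents are unavailable before any of these leaks. By Assumption 2, each leak costs at most $\log(1/q_\bullet)+O(1)$.

Both versions force $F$. As $\gamma\to0$, the value of $f$ approaches $\varepsilon\delta/g$ in the first and $2\varepsilon\delta/h$ in the second, uniformly in $g,h\in[c_0,2]$. Choosing the cheaper version gives
$$
-\log\mathbb P\{F\}\le(1+o(1))\,\varepsilon\delta N\rho_2. \tag{10}
$$

**Drift.** Put $C_1=17/c_0^2$. Fix positive $\gamma\le c_0/4$, $\varepsilon\le c_0/(8C_1)$ and $\delta\le1/4$. Use the leak type $\bullet$ that attains the minimum in $\rho_3$. Put
$$
w=\begin{cases}g/2-C_1\varepsilon,&\bullet=c,\\ (h-\gamma)/2-C_1\varepsilon,&\bullet=s,\end{cases}
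\qquad R=\Big\lceil\frac{(1+\gamma)\varepsilon N}{Kw}\Big\rceil .
$$
Then $w\ge c_0/4$, and $R\le8\varepsilon N/c_0\le N$ for large $N$.

First mix each group so that $\sum_i|y_i|\le\varepsilon N$. Next take $R$ consecutive blocks, each of length $J=\lfloor t/(2R)\rfloor\ge\tau/5$. In each block prescribe exactly one leak, at any position. It must be an edge of type $\bullet$ as in Assumption 2, where $B$ is the current set $\{i:|y_i|>C_1\varepsilon\}$.

By Lemma 1, $\sum_i|y_i|\le\varepsilon N+2R\le17\varepsilon N/c_0$ throughout, so $|B|\le c_0N$. Summing over the position of the leak, each block has conditional probability at least
$$
J\min\{c_0,c_\gamma\}\,q_\bullet(1-q)^J .
$$

Every prescribed leak raises $\sum_{i\in G}\sigma y_i$ by at least $w$, for one fixed group $G$ and sign $\sigma$. The average of $\sigma y_i$ over $G$ therefore reaches $(1+\gamma)\varepsilon$.

Idle, and finally mix $G$ with $\zeta=\gamma\varepsilon/4$. At least $|G|-N/4\ge\delta N$ agents then have $\sigma y_i>\varepsilon$. The total cost is at most $R\log(1/(q_\bullet\tau))+O(N)$, so
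$$
-\log\mathbb P\{F\}\le(1+C(\gamma+\varepsilon)+o(1))\,\varepsilon N\rho_3. \tag{11}
$$

**Conclusion.** Part (i) follows from Theorem 1 and (9)–(11). First choose the auxiliary $\gamma$ small, and then choose $\varepsilon_0$.

For part (ii), we have $\rho_1\ge\ell^2\ge\rho_2$ for large $N$. Also $q_\bullet\tau\le q_\bullet^{1-\chi}$, so
$$
\rho_3/\delta\ge\frac{1-\chi}{2\delta}\rho_2\ge\rho_2 .
$$
Thus $\rho=\rho_2$, and (10) matches the last assertion of Theorem 1. ∎

### D. Proof of Proposition 1

Consider an edge type with expected count $E=\omega(N)$, and fix $\xi\in(0,1)$. Take any sum of its edge indicators with coefficients in $\{0,1,2\}$. By Bernstein's inequality [12], this sum differs from its mean by more than $\xi E$ with probability at most $2e^{-\xi^2E/10}$.

The total counts and Assumption 1(i) involve $O(4^N)$ such sums. For each fixed $\gamma$, parts (ii) and (iii) of Assumption 2 involve $O(2^N)$ more. The union bound is summable in $N$. Apply the Borel–Cantelli lemma for $\xi,\gamma\in\{1/2,1/3,\dots\}$. Almost surely, for each such $\gamma$, all these sums are within $o(E)$ of their means. Dividing by the total counts proves the claims. ∎

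### E. Proof of Theorem 3

On the block graph, a step is an internal interaction of a given agent $i$ with probability $2(1-q)/N$. Given this, each possible partner has probability at most $C/N$. A step is a leak involving $i$ with probability at most $2q/N$.

**(i)** Put $e_i(u)=\mathbb E|Y_i(u)|$, and let $\bar e(u)$ be its average over $i$. Then
$$
e_i(u+1)\le\Big(1-\frac{1-q}N\Big)e_i(u)+\frac{C(1-q)}N\bar e(u)+\frac{2q}N .
$$
For all $\varepsilon,\delta>0$ we have $\bar e(u)\le\varepsilon+2\delta+2\mathbb P\{F_u(\varepsilon,\delta)\}$. By Remark 2, $\bar e(u)\to0$ uniformly on $[t/2,t]$. Iterating from $\lceil t/2\rceil$ gives
$$
e_i(t)\le2e^{-(1-q)\lfloor t/2\rfloor/N}+C\max_{t/2\le u\le t}\bar e(u)+\frac{2q}{1-q}.
$$
The right side tends to zero and does not depend on $i$.

**(ii)** Fix $\varepsilon>0$, and take $\gamma>0$ with $\tau\ge(1+2\gamma)\log N$ for large $N$. Choose a large integer $\alpha$, a small $\delta>0$, and $\theta$ such that
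$$
\frac1{1+\gamma}<\theta<(1-C\delta)(1-2^{1-\alpha}).
$$
Put $t_1=t-\lceil\frac12(1+\gamma)N\log N\rceil$, which satisfies (1). Let $\mathcal A$ be the event that no $F_u(\varepsilon,\delta)$ occurs for $u\in[t_1,t)$. A union bound over these $O(N\log N)$ times gives $\mathbb P\{\mathcal A\}\to1$.

Let $\Psi(u)=\sum_i(|Y_i(u)|-\varepsilon)_+^\alpha$. Internal steps do not increase $\Psi$, by convexity, and a leak adds at most $2^{\alpha+1}$.

Suppose that an internal edge joins $i$ and $j$ with $|y_i|>\varepsilon\ge|y_j|$. Both new excesses over $\varepsilon$ are at most half the old excess of $i$. So $\Psi$ drops by at least $(1-2^{1-\alpha})(|y_i|-\varepsilon)^\alpha$.

Outside $F_u(\varepsilon,\delta)$, each agent with $|y_i|>\varepsilon$ has such an interaction with probability at least $2(1-q)(1-C\delta)/N$. Hence, outside this event and for large $N$,
$$
\mathbb E[\Psi(u+1)\mid\text{past}]\le(1-2\theta/N)\Psi(u)+2^{\alpha+1}q .
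$$
Iterate this on the event that no failure has occurred since $t_1$. We obtain
$$
\mathbb E[\Psi(t)\,\mathbb I_{\mathcal A}]\le2^\alpha N^{1-\theta(1+\gamma)}+2^\alpha Nq/\theta\to0 .
$$
Since $\max_i|Y_i(t)|>2\varepsilon$ implies $\Psi(t)>\varepsilon^\alpha$, Markov's inequality proves the claim.

**(iii)** Suppose first that $\tau\le(1-\gamma)\log N$ for a fixed $\gamma>0$. By Assumption 2(i), $\Omega(N)$ agents have $|Y_i(0)|\ge c_0/2$. Let $W$ count those among them that are never selected before time $t$.

Each regular agent is selected with the same probability $w\le2/N$ per step, so $\mathbb EW\ge N^{\gamma-o(1)}\to\infty$. Two given agents are both never selected with probability at most
$$
(1-2w+C/N^2)^t=(1+o(1))(1-w)^{2t}.
$$
Chebyshev's inequality now gives $\mathbb P\{W\ge1\}\to1$.

Suppose instead that $\liminf Nq>0$, and put $\varepsilon=\delta=c_0/8$. Call a leak *effective* if it leaves a regular endpoint with $|y_i|>\varepsilon$. Outside $F_u(\varepsilon,\delta)$, apply Assumption 2 with $\gamma=c_0/2$ and $B=\{i:|Y_i(u)|>\varepsilon\}$. The edges it provides are effective, because
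$$
g/2-\varepsilon>\varepsilon,\qquad (h-\gamma-\varepsilon)/2>\varepsilon .
$$
So step $u$ is then effective with conditional probability at least $c'q$, where $c'=\min\{c_0,c_\gamma\}$.

By Remark 2, the probability that no effective leak occurs in $[t-N,t)$ is at most $e^{-c'Nq}+o(1)$. After the first such leak, the displaced agent remains unselected until $t$ with probability at least $(1-2/N)^N\to e^{-2}$. This proves the claim. ∎

## V. Numerical Example

We evaluate the formulas for the parameter family of the first experiment in [3]. No simulation is involved.

There are $n$ agents, of which $N=0.9n$ are regular. The weight within communities is $(\log^3n)/n$, and all cross and stubborn weights are $(\log n)/n$. The initial states of the two communities and the stubborn states are independent and uniform on $(0,1)$, $(-1,0)$ and $(-1,1)$, respectively.

Condition on these states. Almost surely, Assumptions 1 and 2 hold in the local case with $r\to1/2$, $g\to1$ and $h\to3/2$. Both $q_c$ and $q_s$ have order $1/\log^2n$. Hence
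$$
\rho_1\sim2\tau,\qquad\rho_2\sim2\log\log n,\qquad\rho_3\sim\frac23\log\frac{\log^2n}{\tau}.
$$
For small tolerances, isolation is the cheapest construction until $\tau$ is about $\log\log n$. A burst of cross interactions then takes over. Near the end of the window, a drift caused by stubborn agents is cheapest.

The interval examined in [3] ends at $t\approx n\log n$. At that time the bounds of [4] have order $1/\log n$. For fixed $\varepsilon<1/2$ and small fixed $\delta$, Theorem 2(ii) gives
$$
\mathbb P\{F_t(\varepsilon,\delta)\}=(\log n)^{-(2+o(1))\varepsilon\delta N}.
$$
Here $Nq\to\infty$. By Theorem 3(iii), the concentration of expected states in this example therefore does not extend to all realized states simultaneously.
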